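# Faster Optimal On-Off Control for Discrete Event Systems with Arbitrary Real-Time Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the off-line ON-OFF control of a server that must complete $N$ tasks by their deadlines and pays for operating, idling and waking up. Miao, Xu and Jiang solved the case of identical tasks with a common relative deadline by dynamic programming. We allow arbitrary arrival times, deadlines and service times, with preemption. We compute the optimal control for every limit $\alpha\le K$ on the number of wake-ups in $O(N^2K^2)$ total time, and hence an overall optimal control in $O(N^4)$ time. The best previous bound for this problem is the $O(N^5)$ of Baptiste, Chrobak and Dürr. For unit tasks, we lower their $O(N^4)$ bound to $O(N^{3.844})$. When deadlines are ordered like arrivals, which includes the model of Miao, Xu and Jiang, we lower the known $O(N^2)$ bound to $O(N)$. Finally, we show that one additional sleep mode makes the general problem NP-hard.

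## 1 Introduction

Radios, processors and machine tools are examples of Discrete Event Systems (DESs) that save energy by switching off between tasks. Every restart has a price, so the controller prefers to collect work into a few batches. Deadlines limit how long the work can wait. This leads to a basic question: *how quickly can we find the cheapest ON-OFF control that meets every deadline?*

Miao, Xu and Jiang [1] considered a homogeneous system. All tasks have the same size, each is due a fixed time after its arrival, and the arrival rate is bounded. Their main theorem states that a certain Dynamic Programming (DP) recursion returns the optimal off-line cost. A direct implementation takes $O(N^2)$ time.

In this paper, we remove all three restrictions and improve the best running times known to us in three settings:

| Tasks | Previous bound | This paper |
|---|---|---|
| Arbitrary | $O(N^5)$ [2] | $O(N^4)$, Theorem 1 |
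| Unit size, integer times | $O(N^4)$ [2] | $O(N^{3.844})$, Theorem 2 |
| Deadlines ordered like arrivals, including [1] | $O(N^2)$ [3] | $O(N)$, Theorem 3 |

Our main result, Theorem 1, also returns the whole trade-off between idle time and the number of wake-ups. It therefore covers devices that tolerate only a limited number of restarts.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 develops the algorithms. Section 5 treats a second sleep mode, and Section 6 concludes. The proofs and the pseudocode are in the appendix.

## 2 Related Work

Two lines of research are relevant. The first seeks exact algorithms for one server. Irani and Pruhs [4] asked whether the problem is solvable in polynomial time. Baptiste [5] gave an $O(N^7)$ algorithm for minimizing the number of gaps with unit tasks. Baptiste, Chrobak and Dürr [2] solved the general problem in $O(N^5)$ time and the unit case in $O(N^4)$ time. Angel, Bampis and Chau [3] obtained $O(N^2)$ for agreeable deadlines, that is, deadlines ordered like arrivals.

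The work closest to ours is [2], and we take two ideas from it. One is to index subproblems by a starting arrival time, a deadline rank and a number of gaps. The other is to split a schedule where its least urgent task runs. For arbitrary sizes, [2] fills an auxiliary table of $O(N^4)$ entries, which record how much of that task is needed to reach a later arrival. Our algorithm replaces this table by a process in the style of Dijkstra's algorithm. The new observation is that a given starting point, later arrival and number of gaps need to be processed for only *one* deadline rank.

The second line concerns approximations and richer models. Approximation algorithms for one or several servers appear in [6, 7]. Several sleep modes and speed scaling are mentioned in [2] as an extension of open status. Speed scaling with a sleep mode was later shown to be NP-hard [8]. Bidlingmaier [9] proved NP-hardness for two fixed-speed servers, using Subset Sum and rigid separator tasks. Our reduction has these two ingredients as well, but needs only one fixed-speed server.

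## 3 System Model and Problem Formulation

Task $i\in\{1,\dots,N\}$ has arrival time $a_i$, deadline $d_i$ and service time $\beta_i>0$. It must be served within its *window* $[a_i,d_i]$, and it may be interrupted and resumed. We number the tasks so that $d_1\le\dots\le d_N$, and write $P_j=\beta_1+\dots+\beta_j$.

The system starts OFF, and being OFF is free. Each wake-up costs $C_W$. While ON, the system costs $C_B$ per unit time when serving and $C_I$ when idling. All three constants are nonnegative. Arithmetic operations and comparisons take unit time.

**Definition 1.** An **Active Period (AP)** is a maximal interval in which the system is ON. A **control** is a finite set of bounded APs. It is **feasible** if all tasks can be served within it. Its **idle time** is its total length minus $P_N$.

Let $c^*(\alpha)$ be the least idle time of a feasible control with at most $\alpha$ APs, or $\infty$ if there is none. The off-line problem $Q$ is to find a control of cost

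$$J^*=C_BP_N+\min_{\alpha:\,c^*(\alpha)<\infty}\{\alpha C_W+C_I\,c^*(\alpha)\}.$$

The model of [1] is the case $\beta_i=\beta$, $d_i=a_i+d$. In place of its bound on the arrival rate, we only require that a solution exist.

**Assumption 1.** All deadlines can be met if the system is always ON.

We write $|\cdot|$ for total length. The following facts are known; see [10] and [2].

**Lemma 1.** *(i) Let $Z$ be a finite union of intervals. A set of tasks can be served outside $Z$ if and only if, for all $u\le v$, the tasks with windows in $[u,v]$ have total size at most $|[u,v]\setminus Z|$. It suffices to check arrival times $u$. When the condition holds, Earliest Deadline First (EDF) meets all deadlines.*

*(ii) $c^*(\alpha)=c^*(N)$ for $\alpha\ge N$.*

## 4 Off-line Control

### 4.1 Arbitrary tasks

Fix $1\le K\le N$ and put $G=K+1$. Let $t_1<\dots<t_n$ be the distinct arrival times, and add the point $t_0=t_1-(d_N-t_1)$. For $0\le s\le n$, $0\le k\le N$ and $u\ge t_s$, define

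$$T(s,k)=\{i\le k: a_i\ge t_s\},\qquad \varphi_{s,k}(u)=u-t_s-\sum_{i\in T(s,k),\ a_i<u}\beta_i .$$

The function $\varphi_{s,k}$ is left-continuous. It has slope one on each $(t_{i-1},t_i]$ and only jumps downward.

We describe partial controls by their OFF time. A *sleep set* $Z\subseteq[t_s,\infty)$ is a finite union of closed intervals of positive length, the last of which may be unbounded. Its components are its *gaps*. Put $z(u)=|Z\cap[t_s,u]|$ and $e(Z)=\sup Z$, with $e(\emptyset)=t_s$. For $t_s\le u\le v$,

$$(\varphi_{s,k}-z)(v)-(\varphi_{s,k}-z)(u)=|[u,v]\setminus Z|-\sum_{i\in T(s,k),\ u\le a_i<v}\beta_i .\tag{1}$$

**Definition 2.** A sleep set $Z$ is **$(s,k)$-proper** if $T(s,k)$ can be served outside $Z$ and $\varphi_{s,k}(u)\le z(u)$ for $t_s\le u\le e(Z)$. For $0\le g\le G$, let $S_k(s,g)\in[0,\infty]$ be the supremum of $|Z|$ over such sets with at most $g$ gaps.

The inequality says that, up to the end of the last gap, the ON time never exceeds the work that has arrived.

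Clearly $S_0(s,0)=0$, and $S_0(s,g)=\infty$ for $g\ge1$. These values are attained by $\emptyset$ and $[t_s,\infty)$. If $a_k<t_s$, then $S_k(s,\cdot)=S_{k-1}(s,\cdot)$. Otherwise we compute $S_k(s,\cdot)$ in *stage* $(s,k)$. We assume inductively that all values $S_{k-1}$ are known and attained.

Within a stage, abbreviate

$$\varphi=\varphi_{s,k-1},\qquad \psi_Z=\varphi-z,\qquad M=\max_{t_s\le u\le a_k}\varphi(u)\ge0 .$$

We let the size of task $k$ grow from $0$ to $\beta_k$, ignoring its deadline for now.

**Definition 3.** For $\gamma\ge0$, a sleep set $Z$ is **$\gamma$-proper** if $T(s,k-1)$ can be served outside $Z$ and, for $t_s\le u\le e(Z)$,

$$\psi_Z(u)\le0\ \text{ if }u\le a_k,\qquad \psi_Z(u)\le\gamma\ \text{ if }u>a_k .\tag{2}$$

Let $Y_\gamma(g)$ be the supremum of $|Z|$ over such sets with at most $g$ gaps.

Thus $Y_0=S_{k-1}(s,\cdot)$, and $Y_\gamma$ is nondecreasing in $\gamma$. To *truncate* $Z$ to length $x\le|Z|$ is to keep its earliest part of total length $x$. Truncation preserves both kinds of properness and adds no gaps.

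**Definition 4.** An index $j$ is a **record** if $a_k<t_j\le d_k$ and $\varphi(t_j)>\varphi(u)$ for all $u\in[t_s,t_j)$. A pair $(h,j)$ with $0\le h\le G$ is a **candidate** if $j$ is a record and $M\le Y_0(h)<\varphi(t_j)$.

We first show that solutions can be joined at a record.

**Lemma 2.** *Let $j$ be a record, let $\gamma\ge0$, and suppose $x=\varphi(t_j)-\gamma\ge M$. Let $Z_1$ be $\gamma$-proper with $|Z_1|=x$, and let $Z_2$ be $(j,k-1)$-proper. Then $Z_1\cup Z_2$ is $\gamma$-proper and has length $x+|Z_2|$.*

Conversely, every improvement over $Y_0$ is accounted for by a candidate.

**Lemma 3.** *Let $Z$ be a bounded $\gamma$-proper set with at most $g$ gaps and $|Z|>Y_0(g)$. There are a candidate $(h,j)$ with $h<g$ and numbers $0\le\gamma''<\gamma'\le\gamma$ such that*

$$\varphi(t_j)-\gamma'\le Y_{\gamma''}(h),\qquad |Z|\le\varphi(t_j)-\gamma'+S_{k-1}(j,g-h).$$

These lemmas suggest the following process. Start with $X[g]=Y_0(g)$ and $c=0$. The *key* of a candidate $(h,j)$ is the current value of $\varphi(t_j)-X[h]$, possibly $-\infty$. While some unfired candidate has key at most $\beta_k$, choose an unfired candidate of least key and *fire* it:

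$$c\leftarrow\max\{c,\ \varphi(t_j)-X[h]\},$$

$$X[g]\leftarrow\max\{X[g],\ \varphi(t_j)-c+S_{k-1}(j,g-h)\}\qquad(h<g\le G).\tag{3}$$

For $0\le\gamma\le\beta_k$, let *moment $\gamma$* be the first time the loop test finds no unfired candidate with key at most $\gamma$.

**Lemma 4.** *Each $X[g]$ is always the length of a $c$-proper set with at most $g$ gaps. At moment $\gamma$, we have $c\le\gamma$ and $X=Y_\gamma$.*

The process therefore ends with $X=Y_{\beta_k}$. We now impose the deadline of task $k$. Let $\ell$ be the latest arrival time in $T(s,k)$, and put

$$\sigma=\varphi_{s,k}(d_k),\qquad M'=\max_{t_s\le u\le\ell}\varphi_{s,k}(u).$$

By Assumption 1, the tasks of $T(s,k)$ arriving at or after $u$ fit in $[u,d_k]$. Hence

$$\varphi_{s,k}(u)\le\sigma\qquad(t_s\le u\le d_k).\tag{4}$$

**Lemma 5.** *The value $S_k(s,g)$ is attained, and*

$$S_k(s,g)=\begin{cases}\infty,&\text{if }g\ge1\text{ and }Y_{\beta_k}(g-1)\ge M',\\ \min\{Y_{\beta_k}(g),\sigma\},&\text{otherwise.}\end{cases}\tag{5}$$

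It remains to allow idling, which we treat as one more task. Set

$$a_{N+1}=t_0,\qquad d_{N+1}=d_N,\qquad \beta_{N+1}=d_N-t_1-P_N\ge0,$$

and run the firing process for a *final stage* $(0,N+1)$. Lemmas 2–4 apply to this stage unchanged.

**Lemma 6.** *For $1\le\alpha\le K$, $c^*(\alpha)$ is the value of $c$ when $X[\alpha+1]$ is first infinite in the final stage. If this never happens, then $c^*(\alpha)=\infty$.*

A stage has $O(NK)$ candidates, and there are $O(N^2)$ stages. Counting each stage separately would give only $O(N^3K^2)$ time. However, once $(h,j)$ has fired for a starting point $s$, it is never again a candidate for $s$. This saves a factor of $N$.

**Lemma 7.** *All stages together perform $O(N^2K)$ firings and can be carried out in $O(N^2K^2)$ time.*

Table 1 in the appendix gives the implementation.

**Theorem 1.** *For arbitrary tasks and $1\le K\le N$, the values $c^*(1),\dots,c^*(K)$, and controls attaining the finite ones, can be computed in $O(N^2K^2)$ time. In particular, $Q$ can be solved in $O(N^4)$ time.*

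As an illustration, take the three-task example of [1]. The arrivals are $0,19,29$, with $d_i=a_i+10$, $\beta_i=1$, $C_W=10$ and $C_B=C_I=1$. Here $t_0=-39$, and $S_3(0,g)=0,48,66,\infty$ for $g=0,1,2,3$. Thus $c^*(2)=0$. The records of the final stage have values $39,57,66$. Candidate $(1,2)$ fires at $c=9$ without changing $X$. Candidate $(1,3)$ fires at $c=18$ and makes $X[2]$ infinite, so $c^*(1)=18$. One AP costs $31$ and two cost $23$, in agreement with [1].

### 4.2 Unit tasks

Suppose that $\beta_i=1$ for $i\le N$ and that all arrival times and deadlines are integers. Then the firings that matter in a stage are known at its start.

**Lemma 8.** *In every stage with $k\le N$, $Y_1(g)$ is the maximum of $Y_0(g)$ and the numbers $\varphi(t_j)-1+S_{k-1}(j,g-h)$, taken over candidates $(h,j)$ with $h\le g$ and $\varphi(t_j)=Y_0(h)+1$.*

Lemma 8 lets us handle all starting points $s$ together by matrix multiplication. Let $\omega<2.373$ be the matrix multiplication exponent. We use the following result of Chi, Duan, Xie and Zhang [11], made deterministic by Jin, Park, Saha and Xu [12].

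> Let $H$ and $B$ be $m\times m$ matrices of nonnegative integers bounded by $O(m)$, with every row of $B$ nondecreasing. Then all values $\min_j\{H(s,j)+B(j,v)\}$ can be computed in $m^{(3+\omega)/2+o(1)}$ time.

Our table entries are too large to use this result directly. We sort them into blocks, as in Matoušek's algorithm for dominance products [13].

**Theorem 2.** *For unit tasks with integer arrival times and deadlines, $Q$ can be solved in $N^{(13+\omega)/4+o(1)}=O(N^{3.844})$ time.*

### 4.3 Agreeable deadlines

We return to arbitrary sizes and suppose that $a_1\le\dots\le a_N$, as in [1]. We subtract accumulated work from time, a standard substitution for a fixed task order [14]. Put

$$L_j=\max_{i\le j}(a_i-P_{i-1}),\qquad R_j=\min_{j\le i\le N}(d_i-P_i).$$

Both sequences are nondecreasing.

**Lemma 9.** *We have $L_j\le R_j$ for all $j$. Moreover, $J^*=C_BP_N+F_N$, where $F_0=0$ and*

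$$F_j=\min_{1\le i\le j}\big\{F_{i-1}+C_W+C_I\max(0,L_j-R_i)\big\}.\tag{6}$$

In (6), tasks $i,\dots,j$ form the last AP. The minimum splits into a single table entry and a running prefix minimum, which gives the following result.

**Theorem 3.** *For agreeable deadlines, with the tasks given in order, $Q$ can be solved in $O(N)$ time. The solution uses no preemption.*

## 5 Control with a Second Sleep Mode

We now add a standby mode between idling and OFF. Let idling cost $3$ per unit time. Let standby cost $1$ per unit time plus $1$ to wake up, and let waking from OFF cost $4$. A pause of length $x$ between two busy intervals then costs

$$f(x)=\min\{3x,\ 1+x,\ 4\}.$$

The service cost and the first wake-up cost do not depend on the schedule, so the objective is the total cost of the pauses.

**Theorem 4.** *For this fixed device, minimizing the cost of arbitrary preemptive tasks with rational data is NP-hard.*

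Unless P = NP, Theorem 1 therefore has no polynomial-time extension to two sleep modes.

## 6 Conclusions

We have shown that optimal off-line ON-OFF control takes $O(N^4)$ time for arbitrary tasks, $O(N^{3.844})$ time for unit tasks, and linear time for agreeable deadlines. The general algorithm also gives the least idle time for every number of wake-ups. With a second sleep mode, the problem is NP-hard. We do not know whether the exponent four can be lowered for arbitrary task sizes.

## Appendix

**Proof of Lemma 1:** For (i), contract the components of $Z$ to points and apply the classical feasibility criterion for one preemptive machine [10].

For (ii), delete the APs that serve nothing. Suppose two consecutive APs end at $u$ and $v$, and no task arrives in $(u,v]$. Move the second AP and its work to the left until it starts at $u$. This merges the two APs and preserves feasibility and idle time. When no such move remains, each AP can be charged to a different arrival. ∎

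**Proof of Lemma 2:** If $e(Z_1)>t_j$, then (2) gives $z_1(t_j)\ge x=|Z_1|$, which is impossible. Hence $Z_1\subseteq[t_s,t_j]$. The set $Z=Z_1\cup Z_2$ thus has the stated length, and $\psi_Z(t_j)=\gamma$.

Condition (2) holds up to $e(Z_1)$ by hypothesis. For $e(Z_1)<u\le t_j$, we have $\psi_Z(u)=\varphi(u)-x$. This is at most $\gamma$ because $j$ is a record, and at most $M-x\le0$ if $u\le a_k$. For $t_j\le u\le e(Z_2)$,

$$\psi_Z(u)=\gamma+\varphi_{j,k-1}(u)-z_2(u)\le\gamma .$$

For feasibility, take the tasks of $T(s,k-1)$ that arrive before $t_j$, and lower their deadlines to $\min(d_i,t_j)$. The condition of Lemma 1(i) holds for $v<t_j$ because $Z_1$ is $\gamma$-proper. It holds for $v=t_j$ by (1), since $\psi_Z(t_j)\ge\psi_Z(u)$ for $u\le t_j$. These tasks therefore fit in $[t_s,t_j]\setminus Z_1$. The remaining tasks form $T(j,k-1)$ and fit in $[t_j,\infty)\setminus Z_2$. ∎

**Proof of Lemma 3:** We normalize $Z$ and then split it at the first maximum of $\psi_Z$.

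*Step 1: Normalization.* Consider the $\gamma$-proper subsets of $[t_s,e(Z)]$ with length $|Z|$ and at most $g$ gaps. Describe them by $2g$ ordered endpoints, allowing intervals to touch or vanish. By left-continuity, (2) is equivalent to

$$z(u)\ge\min\{|Z|,\ \varphi(u)-\gamma\mathbf 1_{u>a_k}\}\quad\text{for all }u\ge t_s .$$

This condition and that of Lemma 1(i) are closed in the endpoints, so the family is compact. Replace $Z$ by a member minimizing $\int_Zu\,du$.

The function $\psi=\psi_Z$ is upper semicontinuous. Let $\gamma'\le\gamma$ be its maximum on $[t_s,e(Z)]$, and let $u^*$ be the first point attaining it. Since $|Z|>Y_0(g)$, the set $Z$ is not $0$-proper. Hence $\gamma'>0$ and $u^*>a_k$.

*Step 2: $u^*\notin Z$.* On a gap $[x,y]$, the function $\psi$ is nonincreasing, so $u^*\notin(x,y]$. Suppose $u^*=x$. Choose $0<\delta<y-x$ so small that $[x-\delta,x)$ contains no point of $Z$ and no $t_i$, and that $\psi(t_i)\le\gamma'-\delta$ whenever $t_s\le t_i<x$.

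Move the gap to $[x-\delta,y-\delta]$. No value of $z$ decreases and $e(Z)$ does not increase, so (2) still holds. The value $z(v)$ changes only for $x-\delta<v<y$. Thus only intervals $[t_i,v]$ with such $v$ need to be checked in Lemma 1(i).

No task of $T(s,k-1)$ has its window inside the old gap. Hence every such task with window in $[t_i,v]$ arrives in $[t_i,x)$. If $t_i\ge x$, there are none. If $t_i<x$, then by (1) their total size is at most

$$|[t_i,x]\setminus Z|-(\gamma'-\psi(t_i))\le|[t_i,x]\setminus Z|-\delta=|[t_i,x-\delta]\setminus Z| .$$

This ON time is still available in $[t_i,v]$ after the move. The new set is therefore $\gamma$-proper and has a smaller integral, a contradiction.

*Step 3: Splitting.* We now know that $u^*\notin Z$ and $u^*<e(Z)$. Some task of $T(s,k-1)$ must arrive at $u^*$, since otherwise $\psi$ would increase just after $u^*$. So $u^*=t_j\le d_k$ for some $j$. For $u<t_j$,

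$$\varphi(u)=\psi(u)+z(u)<\psi(t_j)+z(t_j)=\varphi(t_j),$$

and hence $j$ is a record.

Let $Z_1$ and $Z_2$ be the parts of $Z$ before and after $t_j$, and let $Z_1$ have $h$ gaps. The set $Z_2$ is nonempty and has at most $g-h$ gaps, so $h<g$. It is $(j,k-1)$-proper, because $\varphi_{j,k-1}(u)-z_2(u)=\psi(u)-\psi(t_j)\le0$ on $[t_j,e(Z)]$.

The set $Z_1$ has length $\varphi(t_j)-\gamma'$. It is $\gamma''$-proper for $\gamma''=\max_{[t_s,e(Z_1)]}\psi\ge0$, and $\gamma''<\gamma'$ because $e(Z_1)<u^*$. Both inequalities of the lemma follow.

*Step 4: $(h,j)$ is a candidate.* Since $a_k<e(Z)$, condition (2) gives $z(a_k)\ge M$. The truncation of $Z_1$ to length $M$ thus lies in $[t_s,a_k]$ and is $0$-proper. So $Y_0(h)\ge M$.

If $Y_0(h)\ge\varphi(t_j)$, then truncation and Lemma 2 with $\gamma=0$ give

$$Y_0(g)\ge\varphi(t_j)+S_{k-1}(j,g-h)\ge|Z|,$$

contrary to the hypothesis. ∎

**Proof of Lemma 4:** The first statement holds initially, and increasing $c$ preserves it. Consider the firing of $(h,j)$. Since the start of the stage, its key has been at most the positive number $\varphi(t_j)-Y_0(h)$. Every key chosen so far, including the present one, obeys the same bound. The updated $c$ therefore satisfies

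$$M\le Y_0(h)\le\varphi(t_j)-c\le X[h].$$

Truncate the set attaining $X[h]$ to length $\varphi(t_j)-c$, and join it to a set attaining $S_{k-1}(j,g-h)$. By Lemma 2, update (3) preserves the first statement.

All keys chosen before moment $\gamma$ are at most $\gamma$. At that moment, therefore, $c\le\gamma$ and $X\le Y_\gamma$.

We prove the reverse inequality by induction on $g$, for all $\gamma$ at once. The case $g=0$ is trivial. By truncation, it suffices to show that $X[g]\ge|Z|$ at moment $\gamma$ for every bounded $\gamma$-proper $Z$ with at most $g$ gaps. This is clear if $|Z|\le Y_0(g)$.

Otherwise, take $(h,j)$ and $\gamma'$ from Lemma 3. By induction, at moment $\gamma'$ we have

$$X[h]=Y_{\gamma'}(h)\ge\varphi(t_j)-\gamma'.$$

The key of $(h,j)$ is then at most $\gamma'$, so this candidate has already fired, and it did so with $c\le\gamma'$. That firing ensured

$$X[g]\ge\varphi(t_j)-\gamma'+S_{k-1}(j,g-h)\ge|Z| .$$

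Moment $\gamma$ is no earlier than moment $\gamma'$, and $X$ never decreases. ∎

**Proof of Lemma 5:** We first show that $Z$ is $(s,k)$-proper if and only if it is $\beta_k$-proper and $z(d_k)\le\sigma$. For $\gamma=\beta_k$, condition (2) is the inequality of Definition 2. Also, $z(d_k)\le\sigma$ is the condition of Lemma 1(i) for $[t_s,d_k]$. This proves necessity.

For sufficiency, only the intervals $[u,d_k]$ need checking. If $u>e(Z)$, use Assumption 1. If $u\le e(Z)$, then by (1) the ON time minus the required work is

$$(\sigma-z(d_k))-(\varphi_{s,k}(u)-z(u))\ge0 .$$

By (4), $\sigma\ge0$. Truncation now gives an $(s,k)$-proper set of length $\min\{Y_{\beta_k}(g),\sigma\}$ with at most $g$ gaps. Also $S_k(s,g)\le Y_{\beta_k}(g)$. Two implications complete the proof.

*If $S_k(s,g)>\sigma$, then $g\ge1$ and $Y_{\beta_k}(g-1)\ge M'$.* An $(s,k)$-proper set longer than $\sigma$ has a gap extending beyond $d_k$. Let $x$ be the left endpoint of this gap. Then $x>\ell$, since otherwise the gap would contain the window of a task of $T(s,k)$ arriving at $\ell$. The earlier gaps form a $\beta_k$-proper set with at most $g-1$ gaps and length $z(x)\ge z(\ell)\ge M'$.

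*If $g\ge1$ and $Y_{\beta_k}(g-1)\ge M'$, then $S_k(s,g)=\infty$ is attained.* Take a $\beta_k$-proper set $Z'$ of length $M'$ with at most $g-1$ gaps. It lies in $[t_s,\ell]$, because $e(Z')>\ell$ would imply $z'(\ell)\ge M'=|Z'|$.

Put $w=d_k-\sigma+M'$, so that $w\le d_k$ by (4). For $u>\ell$ we have $\varphi_{s,k}(u)=M'+u-w$. The right limit of $\varphi_{s,k}$ at $\ell$ is less than $M'$, so $w>\ell$.

Let $Z=Z'\cup[w,\infty)$. Then $\varphi_{s,k}\le z$ everywhere, with equality on $[w,\infty)$. In particular $z(d_k)=\sigma$. For $T(s,k-1)$, the condition of Lemma 1(i) with $v\le w$ is inherited from $Z'$. For $v>w$, we need only consider $u\le\ell$. By (1), $|[u,w]\setminus Z|$ is at least the total size of all tasks of $T(s,k)$ arriving at or after $u$. Thus $Z$ is $\beta_k$-proper, and hence $(s,k)$-proper. ∎

**Proof of Lemma 6:** Any feasible control can be clipped to $[t_1,d_N]$, so a finite $c^*(\alpha)$ is at most $\beta_{N+1}$. Let $0\le\gamma\le\beta_{N+1}$.

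Take a clipped feasible control with at most $\alpha$ APs and idle time at most $\gamma$. Let $Z$ be the closure of its complement in $[t_0,\infty)$. Then $\psi_Z(u)$ is the ON time before $u$ minus the work arriving before $u$, which is at most $\gamma$. Hence $Y_\gamma(\alpha+1)=\infty$.

Conversely, let $Z$ be an unbounded $\gamma$-proper set with at most $\alpha+1$ gaps. Its complement in $[t_0,\infty)$ is a feasible control. By (2) for large $u$, this control has length at most $P_N+\gamma$. At most $\alpha$ of its APs start after $t_0$. By (2) again, an AP starting at $t_0$ has length at most $\gamma<t_1-t_0$, so it serves nothing and can be deleted. Hence $c^*(\alpha)\le\gamma$.

Now apply Lemma 4. If $X[\alpha+1]$ is infinite at the value $c$, then $c^*(\alpha)\le c$. If a feasible control with at most $\alpha$ APs has idle time $\gamma\le\beta_{N+1}$, then $X[\alpha+1]$ is infinite by moment $\gamma$, when $c\le\gamma$. ∎

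**Proof of Lemma 7:** Tabulate $b_k(i)=t_i-\sum_{r\le k,\ a_r<t_i}\beta_r$ in $O(N^2)$ time. Then

$$\varphi_{s,k}(t_i)=b_k(i)-b_k(s),\qquad \sigma=d_k-P_k-b_k(s).$$

Since $\varphi_{s,k}$ increases on each $(t_{i-1},t_i]$, the records and the maxima $M,M'$ are determined by the values at the points $t_i$. For fixed $k$, the time $\ell=\max_{i\le k}a_i$ is the same in all stages $(s,k)$. One backward scan therefore gives all their values $M'$.

Put $t_{n+1}=\infty$. For each pair $(s,h)$, keep a pointer $\pi$, initially $s$, which is **never reset**. We maintain the following invariant after task $k\le N$ has been processed:

$$t_i\le d_k\quad\text{and}\quad\varphi_{s,k}(t_i)\le S_k(s,h)\qquad(s\le i<\pi).\tag{7}$$

If $a_k<t_s$, the invariant carries over unchanged. Otherwise, at the start of stage $(s,k)$, advance $\pi$ while $t_\pi\le d_k$ and $\varphi(t_\pi)\le Y_0(h)$. By (7) for $k-1$, every index $s\le i<\pi$ now has $\varphi(t_i)\le Y_0(h)$. There are three cases:

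- If $t_\pi\le a_k$, then $Y_0(h)<M$, and $h$ has no candidates.
- If $t_\pi>d_k$, then no record exceeds $Y_0(h)$, and again $h$ has no candidates.
- Otherwise, $(h,\pi)$ is the first candidate for $h$.

For fixed $h$, the keys are nondecreasing in $j$, so the candidates may be fired in that order. After firing $(h,j)$, advance $\pi$ while $t_\pi\le d_k$ and $\varphi(t_\pi)\le\varphi(t_j)$. This finds the next candidate for $h$, if there is one.

We check (7) at the end of the stage. An index $s\le i<\pi$ either has $\varphi(t_i)\le Y_0(h)$ or was passed after some $(h,j)$ fired in this stage. In the latter case $t_i>a_k$, and

$$\varphi_{s,k}(t_i)=\varphi(t_i)-\beta_k\le\varphi(t_j)-\beta_k\le X[h].$$

In both cases $\varphi_{s,k}(t_i)\le Y_{\beta_k}(h)$. Together with (4) and (5), this proves (7). The final stage uses the pointers in the same way, and no invariant is needed after it.

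Every firing advances a pointer. There are $O(NG)$ pointers, and each advances at most $n+1$ times, so there are $O(N^2G)$ firings. Choosing the least key among $G+1$ pointers and performing (3) take $O(G)$ time. Apart from firings and pointer advances, each of the $O(N^2)$ stages takes $O(G)$ time. ∎

**Proof of Theorem 1:** By induction on $k$, Lemmas 4 and 5 show that all values $S_k(s,g)$ are attained and computed correctly. Lemma 6 gives $c^*(1),\dots,c^*(K)$, and Lemma 7 bounds the time.

To recover the controls, store with each computed value the values from which it was obtained. The proofs above build its sleep set by truncating, joining, or appending one gap. A join divides a budget of $g$ gaps into $h$ and $g-h\ge1$, and budget zero means the empty set. When we trace back from one final value, the budgets of the entries used for any fixed $k$ therefore sum to at most $G$. The trace thus performs $O(NG)$ operations on lists of at most $G$ intervals. This takes $O(NG^2)$ time per control, and $O(NK^3)\subseteq O(N^2K^2)$ time in total. EDF then schedules the tasks within each control.

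By Lemma 1(ii), taking $K=N$ solves $Q$. ∎

**Proof of Lemma 8:** By (3) and (5), all finite table values are integers. The initial keys are therefore at least $1$, and Lemma 4 gives $Y_\gamma=Y_0$ for $\gamma<1$.

Apply Lemma 3 with $\gamma=1$. Its candidate satisfies

$$\varphi(t_j)-\gamma'\le Y_0(h)<\varphi(t_j).$$

This forces $\gamma'=1$ and $\varphi(t_j)=Y_0(h)+1$. Hence $Y_1(g)$ is at most the stated maximum, unbounded sets being covered by their truncations. Lemma 2 gives the reverse inequality. ∎

**Proof of Theorem 2:** Take $K=N$. For given $s,k,h$, only the first candidate can satisfy $\varphi(t_j)=Y_0(h)+1$. We find it by the pointer advance at the start of the stage. Invariant (7) remains true when the advances after firings are omitted, so all these searches take $O(N^3)$ time.

Fix $k$. Let $H(s,j)$ be the least $h$ for which $(h,j)$ is such a candidate in stage $(s,k)$, or $G+1$ if there is none. For $0\le r\le G$, put

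$$A(j,r)=b_{k-1}(j)+S_{k-1}(j,r),$$

which is nondecreasing in $r$. By Lemma 8, the value $Y_1(g)$ in stage $(s,k)$ is the larger of $Y_0(g)$ and

$$\max\{A(j,r):H(s,j)+r\le g\}-b_{k-1}(s)-1,\tag{8}$$

where an empty maximum is $-\infty$.

Sort the $O(N^2)$ pairs $(j,r)$ by increasing $A(j,r)$. Cut the list into $O(N\Delta)$ blocks of size $O(N/\Delta)$. Let $B(j,v)$ be the least $r$ such that $(j,r)$ lies in block $v$ or later, or $G+1$ if there is none. The rows of $B$ are nondecreasing, and all entries of $H$ and $B$ are $O(N)$. After padding, $O(\Delta)$ square products of the kind quoted in Section 4.2 give

$$D(s,v)=\min_j\{H(s,j)+B(j,v)\}.$$

Now $D(s,v)\le g$ exactly when a pair allowed in (8) lies in block $v$ or later. For each $(s,g)$, find the last such $v$ by binary search. That block contains a maximizer, which we find by scanning it.

The time for one $k$ is $\Delta N^{(3+\omega)/2+o(1)}+O(N^3/\Delta)$. With $\Delta=\lceil N^{(3-\omega)/4}\rceil$, the total over all $k$ is $N^{(13+\omega)/4+o(1)}$. The final stage has one starting point and takes $O(N^3)$ time by the firing process. Recovering one optimal control, as in Theorem 1, also takes $O(N^3)$ time. ∎

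**Proof of Lemma 9:** Recursion (6) minimizes over partitions of $\{1,\dots,j\}$ into groups of consecutive tasks, where a group $\{i,\dots,i'\}$ costs $C_W+C_I\max(0,L_{i'}-R_i)$.

Take any feasible control and run EDF, breaking ties by index. The tasks are then served in index order. Let $\tau_j$ be the time at which task $j$ starts, and put $u_j=\tau_j-P_{j-1}$. The sequence $u_j$ is nondecreasing, and $a_j-P_{j-1}\le u_j\le d_j-P_j$. Hence $L_j\le u_j\le R_j$.

Group the tasks by the AP in which they start. If $i,\dots,j$ form a group, the system is ON throughout $[\tau_i,\tau_j]$. Its idle time there is $u_j-u_i\ge\max(0,L_j-R_i)$. Thus $J^*\ge C_BP_N+F_N$.

Conversely, take an optimal partition. In each group $\{i,\dots,j\}$, set

$$u_r=\max\{L_r,\min(R_i,L_j)\}\qquad(i\le r\le j).$$

These numbers are nondecreasing and satisfy $L_r\le u_r\le R_r$. Moreover $u_i=\min(R_i,L_j)$ and $u_j=L_j$. Since $u_{j+1}\ge L_{j+1}\ge L_j$, they are also nondecreasing across groups.

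Serving each task $r$ in $[u_r+P_{r-1},u_r+P_r]$ is therefore feasible. Use one AP per group, merging APs that touch. The idle time of a group is $u_j-u_i=\max(0,L_j-R_i)$, so the cost is at most $C_BP_N+F_N$. ∎

**Proof of Theorem 3:** Removing the last task from a partition does not increase its cost, so $F_j$ is nondecreasing. Let $m_j=\min\{i:R_i\ge L_j\}$. Then $m_j\le j$, and $m_j$ is nondecreasing in $j$. Splitting (6) at $m_j$ gives

$$F_j=C_W+\min\Big\{F_{m_j-1},\ \ C_IL_j+\min_{i<m_j}(F_{i-1}-C_IR_i)\Big\},$$

where an empty minimum is $\infty$. One forward pointer maintains $m_j$ and the inner minimum in $O(N)$ total time. The sequences $P,L,R$ take one scan each. The stored minimizers give an optimal partition, and the proof of Lemma 9 turns it into a non-preemptive solution in linear time. ∎

**Proof of Theorem 4:** We reduce from Subset Sum. Scale the instance so that the items $q_1,\dots,q_m$ lie in $(0,1)$. We may assume that the target satisfies $0<\Theta\le\sum_i q_i$.

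Lay out $3m$ intervals, called *cells*. Item $q$ owns three consecutive cells of lengths $4+q$, $6+q$ and $4+q$. Create the following tasks:

- Before, between and after the cells, place unit tasks with unit windows.
- For each item, add two *local* tasks of size $3$. One window spans the item's first two cells, and the other spans its last two.
- Add one *global* task of size $\Theta$, whose window is the whole horizon.

The instance is feasible. We show that the pauses can cost at most $\sum_i(8+2q_i)-2\Theta$ if and only if some items sum to $\Theta$.

Suppose the local tasks of item $q$ place amounts $\lambda,\mu\in[0,3]$ in its middle cell. The space they leave in the three cells is

$$(\rho_1,\rho_2,\rho_3)=(1+q+\lambda,\ \ 6+q-\lambda-\mu,\ \ 1+q+\mu).$$

If the global task uses $y\in[0,\rho]$ in a cell with space $\rho$, the pauses there cost at least $f(\rho-y)$. This holds because $f$ is concave with $f(0)=0$, and hence subadditive. Packing the cell's work to the left attains the bound.

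By concavity in $y$,

$$f(\rho-y)+2y\ge\hat f(\rho):=\min\{f(\rho),2\rho\}.\tag{9}$$

For $0<\rho<1$, we have $f(\rho)>2\rho$, so equality in (9) holds exactly at $y=\rho$. For $\rho>1$, we have $f(\rho)<2\rho$, so it holds exactly at $y=0$.

The sum $\hat f(\rho_1)+\hat f(\rho_2)+\hat f(\rho_3)$ is concave in $(\lambda,\mu)$. It equals $8+2q$ at $(0,0)$ and $(3,3)$, and $10+q>8+2q$ at $(3,0)$ and $(0,3)$. Every point other than $(0,0)$ and $(3,3)$ is a convex combination of corners with positive weight on $(3,0)$ or $(0,3)$. The sum is therefore minimized only at $(0,0)$ and $(3,3)$.

Summing (9) over all cells shows that every schedule costs at least $\sum_i(8+2q_i)-2\Theta$. Equality requires each item to be in one of two situations:

- $(\lambda,\mu)=(0,0)$. All three spaces exceed $1$, and the global task uses none of them.
- $(\lambda,\mu)=(3,3)$. The spaces are $(4+q,q,4+q)$, and the global task uses exactly $q$.

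The items of the second kind then sum to $\Theta$. Conversely, given a subset with sum $\Theta$, these two arrangements attain the bound. ∎

**Table 1.** Stage $(s,k)$. The pointers $\pi_h$ belong to $s$ and persist between stages.

| Line | Operation |
|---|---|
| 1 | Set $X\leftarrow S_{k-1}(s,\cdot)$ and $c\leftarrow0$. |
| 2 | For each $h$, advance $\pi_h$ while $t_{\pi_h}\le d_k$ and $\varphi(t_{\pi_h})\le X[h]$. |
| 3 | Among the $h$ with $a_k<t_{\pi_h}\le d_k$, choose one minimizing $\varphi(t_{\pi_h})-X[h]$. |
| 4 | If there is no such $h$, or the minimum exceeds $\beta_k$, go to line 7. |
| 5 | Set $j\leftarrow\pi_h$ and fire $(h,j)$, updating $c$ and then $X$ by (3). |
| 6 | Advance $\pi_h$ while $t_{\pi_h}\le d_k$ and $\varphi(t_{\pi_h})\le\varphi(t_j)$. Go to line 3. |
| 7 | If $k\le N$, obtain $S_k(s,\cdot)$ from (5) with $Y_{\beta_k}=X$. |
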